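\documentclass[final,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnk}{\mathbb{R}^{2n\times 2k}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\TX}{\mathrm{T}_X\Spkn}
\newcommand{\form}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sfac}{sf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{The SR retraction on the symplectic Stiefel manifold:\\
a short proof and a sharp pivot bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimization methods that keep their iterates symplectic need a retraction on the symplectic Stiefel manifold. Gao, Son, and Stykel proved that the symplectic factor in the SR decomposition of $X+Z$, where $Z$ is tangent at $X$, provides one, and that its domain contains the open unit ball of the spectral norm. In this paper, we give a short self-contained proof of both statements. The first holds because the triangular factor is an even function of $Z$. The second follows from a formula for the pivots of the symplectic Gram--Schmidt algorithm, which also shows that every pivot is at least $1-\|Z\|_2^2$ on this ball. The bound is attained. The proof uses no leading minors, Schur complements, Cholesky-like factorization, or dimension count.
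\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Symplectic eigenvalue computation and structure-preserving model reduction both lead to minimizing a smooth function over the \emph{symplectic Stiefel manifold}
\[
\Spkn=\{X\in\Rnk \;:\; X^TJ_{2n}X=J_{2k}\},\qquad
J_{2m}=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},
\]
where $1\le k\le n$. A Riemannian method for such a problem chooses a tangent vector $Z$ at the current iterate $X$ and uses a retraction to turn it into the next iterate. Retractions on $\Spkn$ need not be defined for all $Z$, and the convergence theory in \cite{GSAS21} requires the origin to be an interior point of the domain.

Gao, Son, and Stykel \cite{GSS24} built a retraction from the SR decomposition \cite{DD75,BG86}, computed by the symplectic Gram--Schmidt algorithm of Salam \cite{Sal05}. Their main result has two parts: the symplectic factor of $X+Z$ defines a retraction \cite[Theorem~3.7]{GSS24}, and it exists whenever $\|Z\|_2<1$ \cite[Theorem~3.8]{GSS24}. Their proof has four stages. The existence of the decomposition is characterized by leading minors, using the Cholesky-like factorization theorem of \cite{BBFMW00}. A Schur complement computation shows that the algorithm succeeds if these minors are nonzero. The product of the two factors is shown to be a diffeomorphism between manifolds of equal dimension, so that \cite[Proposition~4.1.2]{AMS08} yields a retraction. Lastly, a norm estimate shows that the minors do not vanish on the unit ball. We know of no other proof. The recent analogue for the indefinite Stiefel manifold, due to Tiep and Son \cite[Propositions~1--3]{TS26}, likewise passes through minors, Schur complements, and a diffeomorphism.

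In this paper, we obtain both parts directly from the Gram--Schmidt recursion, whose elementary properties are proved in Lemma~\ref{lem:GS}. In Theorem~\ref{th:retraction}, the retraction property follows from the fact that $X+Z$ and $X-Z$ have the same triangular factor. In Theorem~\ref{th:ball}, each pivot is written as $\|u\|^2+(Zu)^TJ_{2n}(ZJ_{2k}^Tu)$ for a vector $u$ with $\|u\|\ge1$, and the Cauchy--Schwarz inequality finishes the proof. This gives more than existence: the pivots are bounded below by $1-\|Z\|_2^2$, independently of $X$, $n$, and $k$.

The ingredients have the following origins. The identity \eqref{eq:gram} below and the argument for smoothness are taken from \cite{GSS24}, where the normalization of the triangular factor and the resulting uniqueness are credited to Mehrmann \cite{Meh79}. A normalizing factor that is constant to first order is familiar from the polar retraction $(X+Z)(I+Z^TZ)^{-1/2}$ on the Stiefel manifold \cite[Example~4.1.3]{AMS08}, which Peng and Gao \cite{PG26} have extended to a class of manifolds including $\Spkn$. That a triangular factor depends only on a Gram matrix underlies the Cholesky QR retraction of Sato and Aihara \cite{SA19}. Testing a skew-symmetric form on a pair $(u,J_{2k}^Tu)$ is the idea of taming in symplectic geometry \cite{MS17}, and our pivot estimate parallels the positivity of the pivots in Gaussian elimination for matrices with positive-definite symmetric part, see \cite{GV79}. Our contribution is to use these ideas to bypass the intermediate results described above.

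The paper is arranged as follows. Section~\ref{sec:geometry} contains the geometric definitions, and Section~\ref{sec:SR} contains the proof. In Section~\ref{sec:domain}, which the proof does not need, we show that the bound is sharp and recover the almost-everywhere existence of the retraction. Section~\ref{sec:concl} concludes.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean vector norm and $\|\cdot\|_2$ for the spectral norm. For vectors or matrices $U,V$ with $2n$ rows, we set $\form{U}{V}=U^TJ_{2n}V$, so that $\form{V}{U}=-\form{U}{V}^T$ and $\form{UB}{VC}=B^T\form{U}{V}C$. We call $\form{U}{U}$ the \emph{Gram matrix} of $U$. With the standard basis $e_1,\dots,e_{2k}$ of $\R^{2k}$, let $E_j=[e_j,e_{k+j}]$ for $j=1,\dots,k$. The column pairs of $A,S\in\Rnk$ are $A_j=AE_j$ and $S_j=SE_j$, and the $2\times2$ blocks of $R\in\R^{2k\times2k}$ are $R_{ij}=E_i^TRE_j$.

\section{Geometry of the symplectic Stiefel manifold}\label{sec:geometry}

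The set $\Spkn$ is an embedded submanifold of $\Rnk$ with tangent spaces
\[
\TX=\{Z\in\Rnk \;:\; \form{X}{Z}+\form{Z}{X}=0\},
\]
see \cite[Propositions~3.1 and~3.3]{GSAS21}. Hence every $Z\in\TX$ satisfies
\begin{equation}\label{eq:gram}
\form{X+Z}{X+Z}=J_{2k}+\form{Z}{Z}.
\end{equation}
A \emph{retraction} is a smooth mapping $(X,Z)\mapsto\mathcal{R}_X(Z)\in\Spkn$, defined on an open subset of the tangent bundle containing all pairs $(X,0)$, such that
\[
\mathcal{R}_X(0)=X,\qquad
\tfrac{\mathrm{d}}{\mathrm{d}t}\mathcal{R}_X(tZ)\big|_{t=0}=Z
\]
for all $X\in\Spkn$ and $Z\in\TX$.

\section{The SR retraction on $\Spkn$}\label{sec:SR}

\subsection{Symplectic Gram--Schmidt algorithm}

By an \emph{SR decomposition} of $A\in\Rnk$ we always mean a factorization $A=SR$ with $S\in\Spkn$ and
\begin{equation}\label{eq:R}
R_{ij}=0\quad\text{for } i>j,\qquad\quad R_{jj}=\diag(r_j,\pm r_j)\quad\text{with } r_j>0.
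\end{equation}
In particular, $R$ is nonsingular. This is the normalization of \cite[(13)]{GSS24}, since the perfect shuffle used there is $[E_1,\dots,E_k]^T$. With the shuffle absorbed into the indices, Algorithms~1--3 of \cite{GSS24} together become Algorithm~\ref{alg:GS}.

\begin{algorithm}[htbp]
\caption{Symplectic Gram--Schmidt algorithm \cite{Sal05,GSS24}}\label{alg:GS}
\begin{algorithmic}[1]
\REQUIRE $A\in\Rnk$.
\FOR{$j=1,\dots,k$}
\STATE Set $R_{ij}=J_2^T\form{S_i}{A_j}$ for $i<j$, and $W_j=[w_j,w_j']=A_j-\sum_{i<j}S_iR_{ij}$.
\STATE Compute the \emph{pivot} $\omega_j=\form{w_j}{w_j'}$. If $\omega_j=0$, stop with a breakdown.
\STATE Set $R_{jj}=\sqrt{|\omega_j|}\,\diag(1,\sign\omega_j)$ and $S_j=W_jR_{jj}^{-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal{U}\subset\Rnk$ be the set of inputs for which there is no breakdown. The next lemma is known; we prove it so that no factorization theorem has to be quoted.

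\begin{lemma}\label{lem:GS}
A matrix $A$ has an SR decomposition if and only if $A\in\mathcal{U}$. The decomposition is then unique and is computed by Algorithm~\textup{\ref{alg:GS}}. The set $\mathcal{U}$ is open, and both factors are smooth on it.
\end{lemma}

\begin{proof}
For $R$ of the form \eqref{eq:R}, the conditions $A=SR$ and $\form{S}{S}=J_{2k}$ say that, for $j=1,\dots,k$,
\begin{equation}\label{eq:blocks}
S_jR_{jj}=W_j,\qquad \form{S_i}{S_j}=0\quad(i<j),\qquad \form{S_j}{S_j}=J_2,
\end{equation}
where $W_j=A_j-\sum_{i<j}S_iR_{ij}$. Suppose that these equations have been solved for the indices below $j$. Then, for any choice of the blocks $R_{ij}$,
\begin{equation}\label{eq:orth}
\form{S_i}{W_j}=\form{S_i}{A_j}-J_2R_{ij}\qquad(i<j).
\end{equation}
The first equation in \eqref{eq:blocks} means $S_j=W_jR_{jj}^{-1}$. The second then holds exactly when \eqref{eq:orth} vanishes, that is, when the $R_{ij}$ are those of line~2. Since $\form{W_j}{W_j}=\omega_jJ_2$, the third holds exactly when $\det R_{jj}=\omega_j$. Under \eqref{eq:R}, this has no solution if $\omega_j=0$, and otherwise its only solution is that of line~4. Induction on $j$ proves the first two assertions. The last one holds because each step is smooth in the preceding quantities under the open condition $\omega_j\ne0$.
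\end{proof}

\subsection{Retraction property}

For $A=SR\in\mathcal{U}$, write $\sfac(A)=S$. Uniqueness now gives the first part of the main result.

\begin{theorem}[{\cite[Theorem~3.7]{GSS24}}]\label{th:retraction}
The mapping $\mathcal{R}^{\rm SR}_X(Z)=\sfac(X+Z)$, defined for all $X\in\Spkn$ and $Z\in\TX$ with $X+Z\in\mathcal{U}$, is a retraction on $\Spkn$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:GS}, the domain is open and the mapping is smooth. Since $X=XI_{2k}$ is an SR decomposition, $(X,0)$ lies in the domain and $\mathcal{R}^{\rm SR}_X(0)=X$.

Given $Z\in\TX$, let $X+tZ=S(t)R(t)$ be the SR decomposition for $t$ near $0$. By \eqref{eq:gram}, the matrices $X+tZ$ and $X-tZ$ have the same Gram matrix. As $(X+tZ)R(t)^{-1}$ is symplectic, so is $(X-tZ)R(t)^{-1}$, and uniqueness gives $R(-t)=R(t)$. Thus $\dot R(0)=0$, and
\[
Z=\dot S(0)R(0)+S(0)\dot R(0)=\dot S(0).\qedhere
\]
\end{proof}

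\subsection{Existence on the unit ball}

The second part is \cite[Theorem~3.8]{GSS24}, to which we add a bound on the pivots.

\begin{theorem}\label{th:ball}
Let $X\in\Spkn$ and $Z\in\TX$ with $\|Z\|_2<1$. Then Algorithm~\textup{\ref{alg:GS}} applied to $A=X+Z$ does not break down, and
\begin{equation}\label{eq:bound}
\omega_j\ge1-\|Z\|_2^2,\qquad j=1,\dots,k.
\end{equation}
In particular, $X+Z$ has a unique SR decomposition and $\mathcal{R}^{\rm SR}_X(Z)$ is defined.
\end{theorem}

\begin{proof}
Suppose that the first $j-1$ steps have succeeded, and let $\mathcal{V}=\mathrm{span}\{e_i,e_{k+i}:i<j\}$, so that $\mathcal{V}=\{0\}$ for $j=1$. By the first equation in \eqref{eq:blocks} for these steps, the columns of $S_1,\dots,S_{j-1}$ span $A\mathcal{V}$. Line~2 and \eqref{eq:orth} therefore give
\[
w_j=Au\ \text{ for some } u\in e_j+\mathcal{V},\qquad
w_j'\in A(e_{k+j}+\mathcal{V}),\qquad
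\form{w_j}{Av}=0\ \text{ for all } v\in\mathcal{V}.
\]
Consequently, $\omega_j=\form{Au}{Ay}$ for \emph{every} $y\in e_{k+j}+\mathcal{V}$. Since $J_{2k}^Te_i=e_{k+i}$ and $J_{2k}^Te_{k+i}=-e_i$ for $i=1,\dots,k$, we may take $y=J_{2k}^Tu$. Then \eqref{eq:gram}, the Cauchy--Schwarz inequality, and the orthogonality of $J_{2n}$ and $J_{2k}$ yield
\begin{equation}\label{eq:pivot}
\omega_j=\|u\|^2+\form{Zu}{ZJ_{2k}^Tu}\ge\bigl(1-\|Z\|_2^2\bigr)\|u\|^2\ge1-\|Z\|_2^2>0,
\end{equation}
where $\|u\|\ge1$ because the $j$-th entry of $u$ is $1$. So step $j$ succeeds as well. By induction $A\in\mathcal{U}$, and Lemma~\ref{lem:GS} gives the last assertion.
\end{proof}

\begin{remark}
The argument in \cite{GSS24} works under the weaker hypothesis $\|Z^TJ_{2n}Z\|_2<1$. So does ours, with $\|Z^TJ_{2n}Z\|_2$ in place of $\|Z\|_2^2$ in \eqref{eq:bound}, because the second term in \eqref{eq:pivot} equals $u^T(Z^TJ_{2n}Z)J_{2k}^Tu$.
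\end{remark}

\section{Further properties of the domain}\label{sec:domain}

First, neither the bound \eqref{eq:bound} nor the radius one can be improved uniformly in $X$.

\begin{proposition}
For all $1\le k\le n$, there are $X\in\Spkn$ and $Z\in\TX$ with $\|Z\|_2=1$ such that all pivots of $X+tZ$ equal $1-t^2$ for $|t|<1$, while $X+Z\notin\mathcal{U}$.
\end{proposition}

\begin{proof}
Let $X$ consist of the columns $1,\dots,k$ and $n+1,\dots,n+k$ of $I_{2n}$, and let $Z=XD$ with $D=\diag(I_k,-I_k)$. Then $X$ is symplectic, $\|Z\|_2=1$, and $Z$ is tangent because $J_{2k}D+DJ_{2k}=0$. The column pairs of $A=X+tZ$ satisfy $\form{A_i}{A_j}=0$ for $i\ne j$ and $\form{A_j}{A_j}=(1-t^2)J_2$. Hence $W_j=A_j$ and $\omega_j=1-t^2$ for $|t|<1$, whereas $\omega_1=0$ for $t=1$.
\end{proof}

Second, the criterion by minors \cite[Proposition~3.5]{GSS24} and the almost-everywhere existence noted in \cite{GSS24} can be read off from the pivots.

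\begin{proposition}
Let $d_j(A)$ be the determinant of the Gram matrix of $[A_1,\dots,A_j]$. Then $A\in\mathcal{U}$ if and only if $d_1(A)\cdots d_k(A)\ne0$. For each $X\in\Spkn$, the set on which $\mathcal{R}^{\rm SR}_X$ is undefined has measure zero in $\TX$.
\end{proposition}

\begin{proof}
Suppose that the first $j-1$ steps succeed. Then $[A_1,\dots,A_j]$ equals $[W_1,\dots,W_j]$ times a unit upper triangular matrix, and by \eqref{eq:orth} the Gram matrix of $[W_1,\dots,W_j]$ is $\diag(\omega_1J_2,\dots,\omega_jJ_2)$. Hence $d_j(A)=(\omega_1\cdots\omega_j)^2$, and the criterion follows by induction. The function $Z\mapsto\prod_{j=1}^k d_j(X+Z)$ is a polynomial on $\TX$ with value $1$ at the origin, so its zero set has measure zero.
\end{proof}

\section{Conclusion}\label{sec:concl}

Both parts of the theorem of Gao, Son, and Stykel follow from the Gram--Schmidt recursion and the identity \eqref{eq:gram}. The right-hand side of this identity is even in $Z$, which gives the retraction property. For $\|Z\|_2<1$, the form it defines is positive on all pairs $(u,J_{2k}^Tu)$ with $u\neq0$, which gives existence on the unit ball together with a sharp lower bound on the pivots.

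\end{document}
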